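# Limits of the Asymptotic Bethe Approximations via Factor Graphs with Prescribed Cover Averages

Claude

*Autonomous unpublished manuscript*

**Abstract.** The asymptotic Bethe approximations of Mori and Tanaka estimate a partition function $Z$ from the average partition function $\mathbb E[Z(M)]$ of an $M$-fold graph cover, by expanding at large $M$ and substituting $M=1$. In this paper, lower bounds are proved for the error of these approximations and of every other function of the averages with $M\ge2$. A factor graph is constructed with $Z=0$ and $\mathbb E[Z(M)]=Z_{\rm Bethe}^M=1$ for all $M\ge2$. More generally, a non-negative sequence that is eventually a positive constant is the sequence of cover averages of some factor graph if and only if its support is closed under addition. On a given connected graph, the averages with $M\ge 2$ determine $Z$ for all finite alphabets and non-negative factors if and only if the graph has at most one cycle. If it has more cycles, has girth $\gamma$ (counted in factor nodes), and carries factors within $\beta$ of $1$, then they determine $Z$ up to relative error $O(\beta^{2\gamma})$, and no larger exponent is valid for all finite alphabets. All examples use non-binary alphabets.

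**Keywords:** Bethe approximation, graph cover, partition function, asymptotic expansion, loop calculus, Gaussian moments.

## 1 Introduction

Vontobel showed that the Bethe approximation is the exponential growth rate of the cover averages $\mathbb E[Z(M)]$ [2]. Since $Z(1)=Z$, more information about these averages may be expected to give better approximations. Mori and Tanaka obtained a series of approximations by truncating the asymptotic expansion of $\log\mathbb E[Z(M)]$, and showed that the first correction improves the Bethe approximation under certain high-temperature conditions [1]. Related ideas underlie the $M$-layer construction [3] and the double-cover estimate $Z\approx\mathbb E[Z(2)]/Z_{\rm Bethe}$ [4]. Closest to this paper, Watanabe recently proved that, for pairwise models with *generic* weights, $Z$ is a rational function of a sufficiently long block of consecutive cover averages [5].

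In this paper, it is shown that on every connected graph with at least two cycles, and for a suitable alphabet, $Z$ can be changed while all averages with $M\ge2$ stay exactly fixed (Theorem 9). This is possible even for factors arbitrarily close to $1$. As a result, we find the best high-temperature error exponent that a method based on these averages can guarantee for all finite alphabets (Theorems 10 and 14). We also characterize the sequences of cover averages that are eventually a positive constant (Theorem 15). The cancellation behind the constructions is a variant of the one in Long's counterexamples to the Gaussian moments conjecture [6].

## 2 Factor graph and cover averages

Let $G=(V,F,E)$ be a finite simple bipartite graph with variable nodes $V$ and factor nodes $F$, and let $N=|V|$. A *factor graph on $G$* consists of a finite alphabet $\mathcal X$, of size $q$, and functions $f_a:\mathcal X^{\partial a}\to\mathbb R_{\ge0}$ for $a\in F$. Its partition function is
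$$Z=\sum_{\boldsymbol x\in\mathcal X^V}\prod_{a\in F}f_a(\boldsymbol x_{\partial a}).$$
The Bethe approximation [8] is $Z_{\rm Bethe}=\exp(-\min F_{\rm Bethe})$, where
$$F_{\rm Bethe}=\sum_{a\in F}\sum_{\boldsymbol x_{\partial a}}b_a\log\frac{b_a}{f_a}-\sum_{i\in V}(|\partial i|-1)\sum_{x_i}b_i\log b_i .$$
The minimum is over distributions $\{b_i\},\{b_a\}$ such that $b_i$ is the marginal of $b_a$ whenever $(i,a)\in E$.

The graph $G$ is called *multi-cycle* if it is connected and $|E|>|V|+|F|$. Its *girth* $\gamma$ is the least number of factor nodes on a cycle. For a pairwise model, this is the girth of the interaction graph.

**Definition 1** (Cover averages). A random $M$-cover is obtained by taking $M$ copies of every node and replacing the edges by independent uniform perfect matchings. Copies of $a$ carry the function $f_a$. The partition function of the cover is denoted by $Z(M)$, and
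$$\Phi(s):=1+\sum_{M\ge1}\mathbb E[Z(M)]s^M .$$

Cover averages multiply under disjoint union. Multiplying one factor by $\kappa$ multiplies $Z(M)$ by $\kappa^M$. Different alphabets can be made equal by adding letters on which the factors vanish. Generating functions are formal power series, and $[s^M]$ extracts a coefficient.

**Lemma 2** ([2, Theorem 33]). *It holds that $Z_{\rm Bethe}=\limsup_{M\to\infty}\mathbb E[Z(M)]^{1/M}$.*

When there is an expansion
$$\log\mathbb E[Z(M)]\sim M\log Z_{\rm Bethe}+\sum_{k\ge0}g_kM^{-k/2},$$
the asymptotic Bethe approximation of order $m$ is $Z_{\rm AB}^{(m)}=Z_{\rm Bethe}\exp(g_0+\dots+g_{m-1})$ [1].

**Definition 3** (Cover-based approximation). A cover-based approximation is any function of the graph $G$, the alphabet, and the sequence $(\mathbb E[Z(M)])_{M\ge2}$.

Neither continuity nor computability is required. The definition includes $Z_{\rm Bethe}$, every $Z_{\rm AB}^{(m)}$, every resummation of the series $\sum g_k$, and every extrapolation from finite $M\ge2$.

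## 3 Cover averages on multi-cycle graphs

In this section, negative weights are allowed. Non-negativity is restored in Section 4.

### 3.1 Reduction to two permutations

For a real matrix $T$ indexed by $[p]\times[4]$, where $[p]=\{0,\dots,p-1\}$, and permutations $\pi,\sigma$ of $\{1,\dots,M\}$, let
$$Z_T(\pi,\sigma):=\sum_{\boldsymbol x\in[p]^M}\sum_{\boldsymbol y\in[4]^M}\prod_{m=1}^M T\big((x_m,y_m),(x_{\pi(m)},y_{\sigma(m)})\big).$$
This is the trace of the product of $T^{\otimes M}$ and a permutation of tensor factors. That permutation commutes with $(O_1\otimes O_2)^{\otimes M}$ for all matrices $O_1,O_2$ of sizes $p$ and $4$. Hence, $Z_T$ is unchanged when $T$ is conjugated by an invertible $O_1\otimes O_2$. Below, $\pi$ and $\sigma$ are independent and uniform.

**Lemma 4** (Wiring). *For every multi-cycle graph $G$, there is an integer $\ell\ge1$ with the following property. Let $K_0,K_1,K_2$ be square matrices of sizes $4p,p,4$. Then there are factors on $G$, with alphabet size $q=16p$, such that $Z(M)$ has the distribution of $\kappa^MZ_T(\pi,\sigma)$, where*
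$$T=K_0\big(K_1^{\gamma-1}\otimes K_2^{\ell-1}\big),\qquad \kappa=q^Np^{-\gamma}4^{-\ell}.$$
*Every value of every factor is a product of at most three entries of $K_0,K_1,K_2$.*

*Proof.* Let $\omega_1$ be a shortest cycle, traversed from a factor node $o$. Choose a spanning tree containing all edges of $\omega_1$ but one, $e_1$. Choose another edge $e_2$ outside the tree. Let $\omega_2$ be the closed walk that follows the tree from $o$ to one end of $e_2$, crosses $e_2$, and follows the tree back. It meets $o$ only at its ends and visits any other node at most twice. Let $\ell$ be its number of visits to variable nodes.

Take $\mathcal X=[p]\times[4]\times[4]$. Assign to each visit of $\omega_1$ to a variable node the $[p]$-coordinate of that variable. Assign to each visit of $\omega_2$ a separate $[4]$-coordinate.

For $a\ne o$, each passage of $\omega_j$ through $a$ contributes to $f_a$ the entry of $K_j$ indexed by the coordinates just before and just after the passage. Let $f_a$ be the product of these contributions, an empty product being $1$. Let $f_o=K_0((x,y),(x',y'))$, where $x,y$ are the last coordinates of $\omega_1,\omega_2$ and $x',y'$ are the first ones.

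In a cover, the lifts of $\omega_1$ and $\omega_2$ induce permutations $\pi$ and $\sigma$ of the copies of $o$. The only edge of $\omega_j$ outside the tree is $e_j$, and it is used once. Hence, $\pi$ and $\sigma$ are independent and uniform. Each copy of an assigned coordinate belongs to exactly one lifted walk. Summing over all but the last coordinate of each lift gives the matrix $T$ at every copy of $o$. The unassigned coordinates contribute $\kappa^M$. ∎

### 3.2 A Gaussian identity

Let $\mathsf E_{jk}$, for $j,k\in[4]$, be the $4\times4$ matrix units, and define
$$Y_0=\mathsf E_{00},\qquad Y_1=\mathsf E_{00}+\mathsf E_{01},\qquad Y_2=\mathsf E_{22}+\mathsf E_{33}-\mathsf E_{10}.$$
Let $z_0,\dots,z_3$ be independent standard complex Gaussian variables, so that $\mathbb E[z_0^j\bar z_0^k]=\delta(j,k)\,k!$. The forms $\xi_k:=z^*Y_kz$ are
$$\xi_0=|z_0|^2,\qquad \xi_1=\bar z_0(z_0+z_1),\qquad \xi_2=|z_2|^2+|z_3|^2-\bar z_1z_0 .$$

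**Lemma 5.** *For $0\le2j\le M$,*
$$\frac1{M!}\,\mathbb E\big[\xi_0^{M-2j}(\xi_1\xi_2)^j\big]=\begin{cases}1,&j=0,\\ 1/M,&j=1,\\ 0,&j\ge2.\end{cases}$$

*Proof.* Put $\Gamma=|z_2|^2+|z_3|^2$, so that $\mathbb E[\Gamma^k]=(k+1)!$. Expand $\xi_1^j$ and $\xi_2^j$ binomially. Only terms with equal powers of $z_1$ and $\bar z_1$ survive. The expectation is therefore
$$\begin{aligned}\sum_{k=0}^j(-1)^k\binom jk^2\mathbb E\big[|z_0|^{2(M-j)}|z_1|^{2k}\Gamma^{j-k}\big]
&=(M-j)!\,j!\sum_{k=0}^j(-1)^k\binom jk(j-k+1)\\
&=(M-j)!\,j!\,[t^j](1-t)^{j-2}.\end{aligned}$$
The last coefficient is $1$ for $j=0,1$ and $0$ for $j\ge2$. ∎

Long's examples [6] rest on the coefficient $[t^j](1+t)^{j-1}$, which vanishes for all $j\ge1$. Here the exponent is lowered by one, so that the term $j=1$ survives.

A *diagram* is a finite directed graph whose arcs are labelled by real linear combinations of $Y_0,Y_1,Y_2$. Its block adjacency matrix has the form $T=\sum_kA_k\otimes Y_k$. Its *determinant* is the polynomial $\det(I-s(A_0+t_1A_1+t_2A_2))$ in the indeterminates $s,t_1,t_2$.

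**Lemma 6** (Cover averages of a diagram). *Let $D(s)$ be a polynomial and let $R(s)$ be a power series divisible by $s^2$. If the determinant of a diagram is $D-t_1t_2\,sD^2R'$, then*
$$1+\sum_{M\ge1}\mathbb E[Z_T(\pi,\sigma)]s^M=\frac1D+R .$$

*Proof.* Wick's formula states that, for $4\times4$ matrices $B_1,\dots,B_M$,
$$\sum_\sigma\sum_{\boldsymbol y}\prod_mB_m(y_m,y_{\sigma(m)})=\mathbb E\Big[\prod_m z^*B_mz\Big].$$
Apply it to the blocks of $T$, and put $A=\sum_k\xi_kA_k$. One obtains
$$\mathbb E_\sigma[Z_T(\pi,\sigma)]=\frac1{M!}\,\mathbb E_z\Big[\prod_{C\text{ cycle of }\pi}\operatorname{tr}A^{|C|}\Big].$$
By the cycle index formula, any square matrix $A$ satisfies
$$\mathbb E_\pi\Big[\prod_{C}\operatorname{tr}A^{|C|}\Big]=[s^M]\exp\Big(\sum_{k\ge1}\frac{s^k}k\operatorname{tr}A^k\Big)=[s^M]\frac1{\det(I-sA)}.\tag{1}$$
In our case, (1) is a homogeneous polynomial of degree $M$ in $\xi_0,\xi_1,\xi_2$. The assumption gives its value at $\xi_0=1$, so it equals
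$$\sum_{0\le j\le M/2}\xi_0^{M-2j}(\xi_1\xi_2)^j\,[s^M]\frac{(sD^2R')^j}{D^{j+1}} .$$
Lemma 5 now gives
$$\mathbb E[Z_T(\pi,\sigma)]=[s^M]\frac1D+\frac1M[s^M]\,sR'=[s^M]\Big(\frac1D+R\Big).\qquad∎$$

The first step of this proof is a Gaussian form of the integral representation of cover averages in [7, Ch. 5].

Determinants of diagrams will be computed as follows. Fix a vertex $*$. An *excursion* is a closed walk of positive length from $*$ that meets $*$ only at its ends. Its weight is $s^{\rm length}$ times the product of its labels, with $(Y_0,Y_1,Y_2)$ replaced by $(1,t_1,t_2)$. The Schur complement formula gives
$$\text{determinant}=(\text{determinant with $*$ deleted})\cdot(1-\text{total weight of excursions}).\tag{2}$$

## 4 Realization by non-negative factors

In this section, $O_2$ is an orthogonal $4\times4$ matrix with entries $\pm1/2$ whose column $0$ is positive.

### 4.1 Factors close to one

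**Lemma 7.** *Let $G$ be multi-cycle, let $\ell$ be as in Lemma 4, and let $d\ge2$. There is a constant $C=C(G,d)\ge1$ with the following property. Let $P=1-\sum_{k=1}^d\alpha_ks^k$, and let $W$ be a polynomial divisible by $s^2$. Suppose that*
$$\psi=\sum_k\psi_ks^k:=s(1-s)(W'P-WP')$$
*has degree at most $d$, and that for some $0<\tau<1/C$ and all $k$,*
$$|\alpha_k|\le\tau^{\gamma k},\qquad|\psi_k|\le\tau^{\gamma k+2\ell}.\tag{3}$$
*Then there is a factor graph on $G$ with $q=32d$ and $|f_a-1|\le C\tau$ for all $a$, such that*
$$\Phi(s/q^N)=\frac{1+(1-s)W}{(1-s)P}.$$

*Proof.* Take the following diagram on the $p=2d$ vertices $0,*,u_1,\dots,u_{d-1},v_1,\dots,v_{d-1}$.

| Arc | Label |
|---|---|
| $0\to0$ | $Y_0$ |
| $*\to*$ | $\alpha_1Y_0$ |
| $*\to u_1$, $\ u_j\to u_{j+1}$, $\ v_j\to v_{j+1}$ | $\tau^\gamma Y_0$ |
| $u_{k-1}\to*$, for $2\le k\le d$ | $\alpha_k\tau^{-\gamma(k-1)}Y_0$ |
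| $*\to v_1$ | $\tau^{\gamma+\ell}Y_1$ |
| $v_{k-1}\to*$, for $2\le k\le d$ | $\psi_k\tau^{-\gamma(k-1)-\ell}Y_2$ |

By (2), its determinant is $(1-s)(P-t_1t_2\psi)$. Hence, Lemma 6 applies to its matrix $T$ with $D=(1-s)P$ and $R=W/P$.

Let $\Lambda_1$ and $\Lambda_2$ be the matrices $\operatorname{diag}(1,\tau,\dots,\tau)$ of sizes $p$ and $4$, with the entry $1$ at index $0$. Put
$$\hat T=T(\Lambda_1^{1-\gamma}\otimes\Lambda_2^{1-\ell}).$$
Apart from the loop at $0$, (3) bounds the coefficients of $Y_0$ in the table by $\tau^\gamma$, and those of $Y_1,Y_2$ by $\tau^{\gamma+\ell}$. Moreover, $Y_0\Lambda_2^{1-\ell}=Y_0$. Thus, the diagonal entry of $\hat T$ at the index $(0,0)$ is $1$, and all its other entries have absolute value at most $\tau$.

Let $O_1$ be an orthogonal matrix whose column $0$ has all entries $p^{-1/2}$. Put $U=O_1\otimes O_2$ and
$$K_0=4p\,U\hat TU^{\mathsf T},\qquad K_1=p\,O_1\Lambda_1O_1^{\mathsf T},\qquad K_2=4\,O_2\Lambda_2O_2^{\mathsf T}.$$
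Every entry of these three matrices is $1+O(\tau)$, with a constant depending only on $d$. The same is then true of the factors given by Lemma 4. Finally,
$$K_0(K_1^{\gamma-1}\otimes K_2^{\ell-1})=p^\gamma4^\ell\,UTU^{\mathsf T}.$$
Invariance under conjugation gives $\mathbb E[Z(M)]=q^{NM}\mathbb E[Z_T(\pi,\sigma)]$, and the claim follows. ∎

### 4.2 Factors with zeros

**Lemma 8.** *Let $B$ be a non-negative square matrix, let $u,v$ be non-negative column vectors, and put $\Delta=\det(I-sB)$. Let $r=\sum_{k\ge1}r_ks^k$ differ from $s^2u^{\mathsf T}(I-sB)^{-1}v$ by a polynomial, and put $D=\Delta(1-r)$. Let $R$ be a power series divisible by $s^2$. Suppose that $\psi:=sD^2R'/\Delta$ is a polynomial and that*
$$6|\psi_k|\le r_k\qquad\text{for all }k\ge1.\tag{4}$$
*Then every multi-cycle graph carries a factor graph with $\Phi=1/D+R$.*

*Proof.* Choose $n\ge2$ such that $\psi_k=0$ and $r_k=u^{\mathsf T}B^{k-2}v$ for all $k>n$. Start with a vertex $*$ and a loop labelled $r_1Y_0$.

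For each $k=2,\dots,n$ and each sign, attach at $*$ a directed cycle of length $k$ whose other vertices are new. Label its first two arcs by
$$\tfrac12Y_0\pm\tfrac14Y_1\qquad\text{and}\qquad r_kY_0\pm2\psi_kY_2,$$
with the same sign in both, and label its other arcs by $Y_0$. The two cycles of length $k$ have total weight $(r_k+\psi_kt_1t_2)s^k$.

Next, add a copy of the weighted directed graph of $B$. Enter it from $*$ by a path of $n-1$ arcs of weight $1$, followed by arcs with weights $u^{\mathsf T}B^{n-1}$. Leave it for $*$ by arcs with weights $v$. Label each of these arcs, including those of $B$, by its weight times $Y_0$. The new excursions have total weight $\sum_{k>n}r_ks^k$.

By (2), the determinant is
$$\Delta(1-r-t_1t_2\psi)=D-t_1t_2\,sD^2R',$$
so Lemma 6 applies.

All entries of $O_2Y_0O_2^{\mathsf T}$ equal $1/4$. The entries of $O_2Y_1O_2^{\mathsf T}$ and $O_2Y_2O_2^{\mathsf T}$ have absolute value at most $2/4$ and $3/4$, respectively. By (4), every label becomes non-negative after conjugation by $O_2$. It remains to apply Lemma 4 with identity matrices $K_1,K_2$ and with $K_0=\kappa^{-1}(I\otimes O_2)T(I\otimes O_2)^{\mathsf T}$. ∎

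## 5 Limits of the approximations via graph covers

### 5.1 Graphs on which the averages determine the partition function

**Theorem 9** (One cycle versus two). *Let $G$ be connected.*

1. *If $G$ has at most one cycle, then two factor graphs on $G$ whose cover averages agree for all large $M$ have the same partition function.*
2. *Otherwise, there are two factor graphs on $G$, over a suitable finite alphabet, whose cover averages agree for all $M\ge2$, while one has $Z=0$ and the other has $Z>0$.*

*Proof.* For a tree, $\Phi=1/(1-Zs)$. For a graph with one cycle, sum out the attached trees and let $A$ be the transfer matrix around the cycle. Then (1) gives the known formula $\Phi=1/\det(I-sA)$; see, e.g., [5]. The difference of two such functions is bounded at infinity and vanishes at $0$. If it is a polynomial, it is therefore zero. This proves the first claim.

For the second claim, use Lemma 8 with
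$$B=\begin{pmatrix}0&1\\1&0\end{pmatrix},\qquad u=v=\begin{pmatrix}1\\1\end{pmatrix},\qquad\Delta=1-s^2 .$$
The choice $r=2s^2/(1-s)$ and $R=0$ gives $\Phi=1/D_0$, where $D_0=1-3s^2-2s^3$. This factor graph has $Z=0$.

Now put $h=s(1-s^2)(1-\tfrac32s^2)$, and for small $c>0$ choose
$$r=\frac{2s^2}{1-s}+\frac{chD_0^2}{\Delta},\qquad R=cs-\frac{ch}{1-chD_0}.$$
The second term of $r$ is a polynomial, and $R$ is divisible by $s^2$. Here $D=D_0(1-chD_0)$, so that
$$\frac1D+R=\frac1{D_0}+cs .$$
Since $h(\pm1)=0$ and $h'(\pm1)=1$, one has $R'(\pm1)=0$. Hence, the polynomial $sD^2R'$ is divisible by $\Delta$. The quotient $\psi$ has bounded degree and coefficients $O(c)$, and $\psi_1=0$. Also, $r_1=c$ and $r_k=2+O(c)$ uniformly in $k\ge2$. Thus, (4) holds for small $c$. The resulting factor graph has $Z=c$ and the same averages as the first one for all $M\ge2$. ∎

In particular, on a multi-cycle graph no cover-based approximation has a finite approximation ratio for all factor graphs.

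### 5.2 The optimal exponent at high temperature

The failure does not require zeros or strong interactions.

**Theorem 10** (Lower bound). *Let $G$ be multi-cycle with girth $\gamma$, and let $\varepsilon>0$. There are $q$ and $\beta_0>0$ such that, for all $0<\beta<\beta_0$ and $|c|\le\beta^{2\gamma+\varepsilon}$, some factor graph on $G$ with alphabet size $q$ and $|f_a-1|\le\beta$ satisfies*
$$Z=(1+c)\,q^N,\qquad\mathbb E[Z(M)]=q^{NM}\quad\text{for all }M\ge2 .$$
*If $\varepsilon$ is sufficiently large in terms of $G$, one can take $q=192$.*

*Proof.* Choose $n\ge2$ with $n\varepsilon>2\ell$. Put
$$x=cs(1-s),\qquad P=\sum_{i=0}^{n-1}(-x)^i,\qquad W=cs(-x)^{n-1}.$$
Then $s^2$ divides $W$, and $(1+x)P=1+(1-s)W$. Hence,
$$\frac{1+(1-s)W}{(1-s)P}=\frac1{1-s}+cs .$$

It remains to check (3). Regard $P$ and $\psi=s(1-s)(W'P-WP')$ as polynomials in $c$ and $s$. Every monomial $c^is^k$ of $1-P$ has $i\ge1$ and $k\le2i$. Every monomial $c^is^k$ of $\psi$ has $n\le i\le2n-1$ and $k\le2i$. Therefore, one can take $d=4n-2$, and
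$$|\alpha_k|=O(\beta^{\gamma k+\varepsilon}),\qquad|\psi_k|=O(\beta^{\gamma k+n\varepsilon}),$$
with constants depending only on $n$. Since $n\varepsilon>2\ell$, condition (3) holds with $\tau=\beta/C$ for small $\beta$. Lemma 7 gives the factor graph, with $q=32(4n-2)$. If $\varepsilon>\ell$, then $n=2$ is allowed, and $q=192$. ∎

These factor graphs have the same averages for $M\ge2$ as the constant factor graph $f_a\equiv1$. Thus, all $g_k$ vanish, and $Z_{\rm AB}^{(m)}=Z_{\rm Bethe}=q^N$ for every $m$. With $c=\beta^{2\gamma+\varepsilon}$, every cover-based approximation has relative error at least $c/3$ on one of the two factor graphs.

The examples are not among the singular cases excluded in [1]. For constant factors,
$$F_{\rm Bethe}=\sum_aD_{\rm KL}\Big(b_a\,\Big\|\prod_{i\in\partial a}b_i\Big)-\sum_iH(b_i),$$
where $H$ is the Shannon entropy. This function has a unique minimum, at the uniform beliefs, and its Hessian there is positive definite. Factors within $\beta$ of $1$ only add a linear term of size $O(\beta)$. Hence, the minimum remains unique, interior and non-degenerate for small $\beta$.

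**Example 11** (The case $n=2$). Here
$$P=1-cs+cs^2,\qquad\psi=-c^2s^2(1-s)\big(2-3s-cs(1-s)^2\big).$$
The term $1/D$ in Lemma 6, which a single cycle could produce, gives the normalized averages $1+c,\ 1+c^2,\ 1-c^2+c^3,\dots$ for $M=1,2,3,\dots$. The second cycle adds $0,\ -c^2,\ c^2-c^3,\dots$, and so cancels every deviation from $1$ except the first.

**Corollary 12** (Exponential error on the grid). *For every $\beta\in(0,1)$ there is $\delta>0$ such that the following holds. Every square grid with $N\ge9$ variables carries a pairwise model with $q=192$ and $|f_a-1|\le\beta$ for which $\mathbb E[Z(M)]=q^{NM}$ for all $M\ge2$, but $Z\ge e^{\delta N}q^N$. The same holds with $Z\le e^{-\delta N}q^N$.*

*Proof.* The $k\times k$ grid contains $L=\lfloor k/2\rfloor\lfloor k/3\rfloor$ disjoint $2\times3$ blocks, each of which is multi-cycle. Put the factors of Theorem 10 on each block, with a fixed small $c\ne0$ of the desired sign. Set all other factors to $1$. The covers of different blocks are independent, so the averages are as stated and $Z=(1+c)^Lq^N$. ∎

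We next show that the exponent $2\gamma$ is attained. The tool is the loop calculus of Chertkov and Chernyak [9] in its non-binary form. Fix a letter $0\in\mathcal X$, and let $\langle\cdot\rangle_b$ denote expectation under $b$.

**Lemma 13** (Loop calculus [1, Theorem 7]). *At a stationary point of $F_{\rm Bethe}$ with positive beliefs, it holds that $Z=e^{-F_{\rm Bethe}}\sum_{E'\subseteq E}\mathcal Z(E')$, where*
$$\begin{aligned}\mathcal Z(E')=\sum_{\boldsymbol y\in(\mathcal X\setminus\{0\})^{E'}}&\prod_{i\in V}\Big\langle\prod_{a:(i,a)\in E'}\Big(\frac{\delta(X_i,y_{ia})}{b_i(y_{ia})}-\frac{\delta(X_i,0)}{b_i(0)}\Big)\Big\rangle_{b_i}\\ \cdot&\prod_{a\in F}\Big\langle\prod_{i:(i,a)\in E'}\big(\delta(X_i,y_{ia})-b_i(y_{ia})\big)\Big\rangle_{b_a}.\end{aligned}$$
*Only generalized loops, that is, sets $E'$ with no node of degree one, contribute.*

**Theorem 14** (Upper bound). *Let $G$ have finite girth $\gamma$. Let $\hat L$ be the polynomial of degree at most $|E|$ satisfying*
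$$\hat L(1/M)=\mathbb E[Z(M)]/Z_{\rm Bethe}^M,\qquad M=2,\dots,|E|+2 .$$
*If $|f_a-1|\le\beta\le1/2$ for all $a$, then $Z_{\rm Bethe}\hat L(1)=Z\,(1+O(\beta^{2\gamma}))$. The implied constant depends only on $G$ and $q$.*

*Proof.* Since the factors are positive, a minimizer of $F_{\rm Bethe}$ is an interior stationary point and comes from a fixed point of belief propagation [8]. A message from a factor node is proportional to an average of values of $f_a$. Hence, all messages and beliefs are uniform up to factors $1+O(\beta)$.

Lift these beliefs to an $M$-cover. They form a stationary point with $e^{-F_{\rm Bethe}}=Z_{\rm Bethe}^M$, so Lemma 13 applies to the cover. Each variable-node term is $O(1)$. Each factor node met by $E'$ gives a term $O(\beta)$, because that term would vanish if $b_a$ were $\prod_{i\in\partial a}b_i$. In particular, $Z/Z_{\rm Bethe}=1+O(\beta^\gamma)$.

First, consider the generalized loops that contain at most one copy of each edge of $G$. The weight of such a loop depends only on two data: its image $E_0\subseteq E$, and, for each node $w$, the partition of the edges of $E_0$ at $w$ according to the copy of $w$ they meet. If that partition has $n_w$ blocks, the expected number of loops with these data is
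$$M^{-|E_0|}\prod_wM(M-1)\cdots(M-n_w+1)$$
for every $M\ge1$. All blocks have size at least two, so $\sum_wn_w\le|E_0|$. The expected total weight of these loops is therefore $L(1/M)$, where $L$ is a polynomial of degree at most $|E|$. For $M=1$ there are no other loops, and hence $L(1)=Z/Z_{\rm Bethe}$.

Next, suppose that a generalized loop contains two copies $(i,a)$ and $(i',a')$ of one edge. Extend each copy inside the loop, without backtracking, by $\gamma-1$ edges in both directions. The cover has no cycle with fewer than $2\gamma$ edges, so this gives two paths with $\gamma$ factor nodes each. If the paths met, the triangle inequality would give
$$\operatorname{dist}(i,i')+\operatorname{dist}(a,a')\le2(2\gamma-1).$$
However, distinct copies of a node are at distance at least $2\gamma$, since the projection of a path between them contains a cycle of $G$. Thus, the two paths are disjoint, and the loop has weight $O(\beta^{2\gamma})$.

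Consequently, $\hat L(1/M)=L(1/M)+O(\beta^{2\gamma})$ for $M=2,\dots,|E|+2$. Lagrange interpolation gives $\hat L(1)=L(1)+O(\beta^{2\gamma})$. Since $Z/Z_{\rm Bethe}$ is bounded away from zero for $\beta\le1/2$, the claim follows. ∎

By Lemma 2, this approximation is cover-based. Hence, on every multi-cycle graph, cover averages can improve the error bound $O(\beta^\gamma)$ of the Bethe approximation to $O(\beta^{2\gamma})$. By Theorem 10, no larger exponent holds for all finite alphabets.

### 5.3 Prescribed cover averages

For a single cycle, (1) identifies the problem of prescribing cover averages with that of prescribing the non-zero spectrum of a non-negative matrix, which was studied by Boyle and Handelman [10]. With more cycles, almost no constraint remains on eventually constant sequences.

**Theorem 15** (Eventually constant sequences). *Let $(\rho_M)_{M\ge1}$ be a non-negative sequence that equals a positive constant for all large $M$. There is a factor graph with $\mathbb E[Z(M)]=\rho_M$ for all $M\ge1$ if and only if $\mathcal S:=\{M:\rho_M>0\}$ is closed under addition. In that case, the factors can be taken pairwise. The graph and the alphabet depend on the sequence.*

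*Proof.* The disjoint union of an $M$-cover and an $M'$-cover is an $(M+M')$-cover. This proves necessity. For sufficiency, fix a multi-cycle graph $G$ whose factor nodes have degree two. We use disjoint copies of $G$.

*Step 1: positive sequences.* Suppose that all $\rho_M$ are positive. For an integer $L\ge1$, put
$$Q=(1-s)\Big(1+\sum_{M\ge1}\rho_M^{1/L}s^M\Big).$$
This is a polynomial of degree bounded independently of $L$, and $Q\to1$ as $L\to\infty$. Let $P$ be the polynomial of degree at most two with
$$P(0)=1,\qquad P'(0)=-Q'(0),\qquad P(1)=1/Q(1).$$
Then $PQ=1+(1-s)W$ for a polynomial $W$ divisible by $s^2$. As $L\to\infty$, one has $P\to1$ and $W\to0$, with bounded degrees. Thus, for fixed $d$ and $\tau$, Lemma 7 applies when $L$ is large. After one factor is divided by $q^N$, it gives the cover averages $\rho_M^{1/L}$. Take $L$ disjoint copies.

*Step 2: reduction to the support.* It now suffices to construct one factor graph whose averages $\rho'_M$ are eventually constant and have support $\mathcal S$. Indeed, Step 1 realizes the sequence that equals $\rho_M/\rho'_M$ on $\mathcal S$ and $1$ elsewhere, and the disjoint union then realizes $\rho$. We may assume that $1\notin\mathcal S$, since otherwise Step 1 applies directly.

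*Step 3: a sequence with the right support.* Since $\mathcal S$ contains all large integers, it has a finite generating set $\mathcal S_0$, with greatest common divisor $1$. Put
$$\phi=\frac1{|\mathcal S_0|}\sum_{k\in\mathcal S_0}s^k,\qquad D=1-\phi=(1-s)D_1 .$$
The only zero of $D$ in the closed unit disc is the simple zero at $1$. Hence, all zeros of $D_1$ have modulus greater than some $\mu>1$. The coefficient $[s^M]D^{-1}$ is positive exactly when $M\in\mathcal S$, and it converges to $1/\phi'(1)>0$.

Fix $\nu\in(1,\mu)$, and define $\eta\in(0,1)$ by $(1-\eta)\phi(\nu)=1$. Take directed cycles of lengths $k\in\mathcal S_0$, each of weight $1/|\mathcal S_0|$, that share exactly one vertex. Replace that vertex by two copies $*$ and $*'$, each having all its incoming and outgoing arcs. Multiply the weights of the arcs leaving $*$ by $\eta$, and of those leaving $*'$ by $1-\eta$.

Let $B$ be the weighted adjacency matrix with $*$ deleted, and let $u$ and $v$ list the weights of the arcs out of and into $*$. In the notation of Lemma 8,
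$$\Delta=1-(1-\eta)\phi,\qquad r:=s^2u^{\mathsf T}(I-sB)^{-1}v=\frac{\eta\phi}\Delta,\qquad\Delta(1-r)=D .$$
The only zero of $\Delta$ in $|s|\le\nu$ is the simple zero at $\nu$. Therefore, $r_k\nu^k$ converges to a positive limit.

*Step 4: removal of all poles but one.* At each zero of $D_1$, one has $\Delta=\eta$. Thus, $s$, $1-s$ and $\Delta$ are all coprime to $D_1$. For $n\ge2$, let $w_n$ be the polynomial of degree less than $\deg D_1$ with
$$s^n(1-s)\Delta^2w_n\equiv1\pmod{D_1}.$$
Multiplication by $s^{-1}$ on $\mathbb R[s]/(D_1)$ has spectral radius less than $1/\mu$. Hence, the coefficients of $w_n$ are $O(\mu^{-n})$.

Put $R=-s^n\Delta^2w_n/D_1$. Then
$$\psi=\frac{sD^2R'}\Delta=-s(1-s)^2\,\frac{(s^n\Delta^2w_n)'D_1-s^n\Delta^2w_nD_1'}\Delta$$
is a polynomial. Its terms have degrees between $n$ and $n+O(1)$, and coefficients $O(n\mu^{-n})$. Since $\nu<\mu$, condition (4) holds for large $n$. Lemma 8 gives a factor graph with
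$$\Phi=\frac1D+R=\frac1{1-s}\cdot\frac{1-s^n(1-s)\Delta^2w_n}{D_1}.$$
The last fraction is a polynomial, so the cover averages are eventually constant.

Finally, the coefficients of $R$ vanish below degree $n$. They are uniformly $O(\mu^{-n})$, because $1/D_1$ has bounded coefficients. Since $[s^M]D^{-1}$ has a positive limit, the support of the averages is exactly $\mathcal S$ when $n$ is large. ∎

**Corollary 16.** *There is a pairwise factor graph with $Z=0$ and $\mathbb E[Z(M)]=1$ for all $M\ge2$. It satisfies $Z_{\rm AB}^{(m)}=Z_{\rm Bethe}=1$ for every $m$.*

*Proof.* Apply Theorem 15 to $(0,1,1,\dots)$, and use Lemma 2. ∎

The disjoint union of this example with any factor graph has $Z=0$ and the same averages for $M\ge2$ as that factor graph. Hence, the values of these averages alone never imply a positive lower bound on $Z$. They do imply upper bounds in terms of the graph. If $G$ has $k$ independent cycles, a random double cover consists of two copies of $G$ with probability at least $2^{-k}$, and so $Z^2\le2^k\,\mathbb E[Z(2)]$. This also shows that the graph in Theorem 15 must depend on the sequence.

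**Remark 17.** The examples are not generic, so they do not contradict the recovery theorem of [5]. They do show that such a recovery is unstable. Fix a multi-cycle pairwise graph and $q=192$. Suppose that a continuous function of finitely many averages with $M\ge2$ equalled $Z$ for all generic factors near $1$. By density, it would equal $Z$ for all factors near $1$, which Theorem 10 excludes.

Binary alphabets are not covered by the constructions. For binary log-supermodular models, Ruozzi's inequality $Z\ge Z_{\rm Bethe}$ [11], applied to the covers, gives $Z(2)\ge Z_{\rm Bethe}^2$ for every double cover. For these models, $\mathbb E[Z(2)]=Z_{\rm Bethe}^2$ therefore forces $Z=Z_{\rm Bethe}$, and the examples of Theorem 10 have no analogue. We leave open whether the averages with $M\ge2$ determine $Z$ for all positive binary factor graphs. The optimal high-temperature exponent for a fixed alphabet is also left open.

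## References

[1] R. Mori and T. Tanaka, "New generalizations of the Bethe approximation via asymptotic expansion," *Proc. SITA*, 2012, arXiv:1210.2592.

[2] P. O. Vontobel, "Counting in graph covers: A combinatorial characterization of the Bethe entropy function," *IEEE Trans. Inf. Theory*, vol. 59, no. 9, pp. 6018–6048, 2013.

[3] A. Altieri, M. C. Angelini, C. Lucibello, G. Parisi, F. Ricci-Tersenghi, and T. Rizzo, "Loop expansion around the Bethe approximation through the $M$-layer construction," arXiv:1707.08499, 2017.

[4] P. O. Vontobel, "Understanding the ratio of the partition sum to its Bethe approximation via double covers," arXiv:2509.19910, 2025.

[5] Y. Watanabe, "The geometry of exact recovery in belief propagation," arXiv:2612.35983, 2026.

[6] C. D. Long, "Small counterexamples to the Gaussian moments conjecture," arXiv:2607.18186, 2026.

[7] Y. Huang, "Finite-graph-cover-based analysis of factor graphs in classical and quantum information processing systems," arXiv:2412.05942, 2024.

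[8] J. S. Yedidia, W. T. Freeman, and Y. Weiss, "Constructing free-energy approximations and generalized belief propagation algorithms," *IEEE Trans. Inf. Theory*, vol. 51, no. 7, pp. 2282–2312, 2005.

[9] M. Chertkov and V. Y. Chernyak, "Loop series for discrete statistical models on graphs," *J. Stat. Mech.*, P06009, 2006.

[10] M. Boyle and D. Handelman, "The spectra of nonnegative matrices via symbolic dynamics," *Ann. of Math.*, vol. 133, pp. 249–316, 1991.

[11] N. Ruozzi, "The Bethe partition function of log-supermodular graphical models," *Proc. NIPS*, 2012, arXiv:1202.6035.
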